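\documentclass[12pt]{article}
\usepackage{fullpage,amsmath,amsthm,amssymb,algorithm}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\let\hat\widehat
\let\tilde\widetilde
\newcommand\R{\mathbb{R}}
\newcommand\E{\mathbb{E}}
\renewcommand\P{\mathbb{P}}
\newcommand\norm[1]{\|#1\|}
\newcommand\mh{{\sf m}}
\newcommand\KL{{\sf KL}}
\newcommand\cN{{\cal N}}
\newcommand\cZ{{\cal Z}}
\newcommand\cC{{\cal C}}
\newcommand\smin{s_{\min}}
\newcommand\step[1]{\par\medskip\noindent{\bf #1}}

\title{\bf Gaussian Kernel Level Sets: Clusters, Hardness,
and an $n^{O(\log\log n)}$ Algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
We determine the cost of finding the clusters of a Gaussian kernel density
estimator when the dimension is unrestricted. Heights are measured relative to
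the peak of the kernel. Under the randomized exponential time hypothesis,
deciding whether two modes lie in the same component of an upper level set takes
time $n^{\Omega(\log\log n)}$, even if there are no other modes and the margin
far exceeds the sampling error. We match this with a randomized algorithm that
computes the density tree to any fixed inverse polynomial accuracy, in time
$n^{O(\log\log n)}$ times a polynomial in the input length. Unconditionally, the
largest possible number of clusters that rise $n^{-1/2}$ above a common level is
$n^{\Theta(\log\log n)}$.
\end{abstract}

\noindent\emph{Keywords:}
Level set clustering, density tree, computational lower bound, mode finding,
visualization

\section{Introduction}

The connected components of an upper level set of a density are a classical
definition of clusters \citep{hartigan}. \citet{cgw} argue that one should use
the smoothed density $p_h=\E(\hat p_h)$, where $\hat p_h$ is the kernel density
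estimator (KDE), since $p_h$ exists and can be estimated for every distribution.
They construct confidence sets for its level sets, and a picture of these sets
for multivariate data. The picture represents modes by circles. It joins two
circles when the modes lie in one component and their basins of attraction
touch. The authors present the picture as efficient to compute, although they
note that the joining step may be difficult and suggest a heuristic for it.

We ask how efficient the test for a common component can be, when the kernel is
Gaussian and the dimension is unrestricted. The statistical error is no
obstacle: relative to the peak of the kernel, it is $O_P(n^{-1/2})$ in every
dimension. The difficulty is computational. A grid has exponential size, and a
sum of Gaussians can have more modes than terms, so hill climbing from the
observations need not find them all.

It turns out that the cost is slightly more than polynomial. With heights
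measured relative to the peak of the Gaussian kernel, our results are the
following.
\begin{enumerate}
\item The largest number of clusters of $p_h$ that rise $\epsilon$ above a
common level, over all distributions and dimensions, is
$\epsilon^{-\Theta(\log\log(1/\epsilon))}$ (Theorem~\ref{thm::count}).
\item Under the randomized exponential time hypothesis, drawing the picture
takes time $n^{\Omega(\log\log n)}$ in the worst case. This holds even when it
has two circles and the margin is $n^{-1/8}$. Deciding whether a level set is
empty obeys the same bound (Theorem~\ref{thm::hard}).
\item A randomized algorithm computes the density tree and the maximum of a KDE
with error $\epsilon$, in time $\epsilon^{-O(\log\log(1/\epsilon))}$ times a
polynomial in the input length (Theorem~\ref{thm::alg}). Thus the exponent
$\log\log n$ has the right order for both decision problems.
\end{enumerate}

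\emph{Related Work.}
The closest algorithmic results concern the global mode. \citet{lee} combine
dimension reduction with Taylor approximation and a solver for polynomial
systems, and \citet{luo} extend the dimension reduction to other kernels. In
unrestricted dimension their running times are quasi-polynomial in $n$ for a
fixed relative error $\gamma$, and exponential in a power of $1/\gamma$.
Theorem~\ref{thm::alg} gives $(n/\gamma)^{O(\log\log(n/\gamma))}$. \citet{luo}
also prove NP-hardness for the box kernel, and ask for hardness results for
kernels used in practice. Theorem~\ref{thm::hard} gives one for the Gaussian
kernel at inverse polynomial accuracy. The topology of the upper level sets of a
KDE is studied by \citet{phillips}, who use subsamples, and by \citet{carlsson},
who use convex duality. \citet{efr} construct sums of isotropic Gaussians with a
superlinear, but polynomial, number of modes.

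Several of our tools are borrowed. \citet{pw} use an oscillating mixing density
to create many modes on the line. Packing Boolean variables into blocks is a
standard route to lower bounds of the form $2^{k\log k}$ \citep{lms}. Our
covering argument starts from Maurey's sampling method \citep{pisier}, and
Lemma~\ref{lem::sard} is a quantitative Sard theorem in the spirit of
\citet{yomdin}. We follow \citet{lee} in passing a Taylor polynomial to an
algebraic solver, and \citet{hong} in linking critical points by ascent paths.
The main new step is Lemma~\ref{lem::cover}, which localizes all high critical
points at a cost that does not grow exponentially with the dimension.

\emph{Outline.}
Section~\ref{sec::tech} fixes the notation and the model of computation.
Section~\ref{sec::lower} gives the examples and lower bounds, and
Section~\ref{sec::alg} gives the algorithm. Section~\ref{sec::discuss} discusses
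the limits of the results. All proofs are in Section~\ref{sec::proofs}.

\section{Technical Background}\label{sec::tech}

\subsection{Smoothed Densities}

Let $X_1,\dots,X_n$ be a sample from a distribution $P$ on $\R^d$. After
rescaling we may take the bandwidth to be $h=1$. Dividing $p_h$ and $\hat p_h$
by the peak of the kernel gives
\[
f_P(x)=\int e^{-\norm{x-y}^2/2}\,dP(y),\qquad
\hat f(x)=\frac1n\sum_{i=1}^n e^{-\norm{x-X_i}^2/2}.
\]
All levels and errors are on this scale, on which one observation contributes a
bump of height $1/n$. The following bound is well known.

\begin{lem}[Sampling Error]\label{lem::sample}
For every $d$, $P$ and $\alpha\in(0,1)$, with probability at least $1-\alpha$,
\[
\sup_x|\hat f(x)-f_P(x)|\le(\alpha n)^{-1/2},\qquad
\sup_x|\partial_1^2\hat f(x)-\partial_1^2f_P(x)|\le2(\alpha n)^{-1/2}.
\]
\end{lem}

Applied to the empirical distribution, the lemma shows that the bootstrap band
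in Method~2 of \citet{cgw} has half-width at most $(\alpha n)^{-1/2}$.

\subsection{Clusters and Merge Heights}

A \emph{mode} is a local maximum. A \emph{cluster} of $f$ at level $\lambda>0$
is a connected component of $\{f\ge\lambda\}$. It is \emph{$\epsilon$-prominent}
if it contains a point where $f\ge\lambda+\epsilon$. The \emph{merge height} of
two points is
\[
\mh_f(x,y)=\sup_\pi\min_t f(\pi(t)),
\]
where $\pi$ ranges over paths from $x$ to $y$. Merge heights describe the
density tree, and their error is a standard loss for it \citep{eldridge}. Note
that $|\mh_f-\mh_{f'}|\le\sup|f-f'|$.

By \emph{the picture} we mean the output of Algorithm~1 of \citet{cgw}. It has a
circle for each mode of $\hat f$ that attracts an observation in
$\{\hat f\ge\lambda\}$. Two circles are joined if the modes lie in one cluster
and the parts of their basins in $\{\hat f\ge\lambda\}$ have intersecting
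closures.

\subsection{Computational Concepts}

Inputs are rational, $b$ is their total length in bits, and running times count
bit operations. A randomized algorithm solves a problem if it is correct with
probability at least $2/3$ on each valid input. The constants $c$ and $C$, and
those in $O(\cdot)$, are absolute. In particular they do not depend on $d$. Only
Theorem~\ref{thm::hard} uses the randomized exponential time hypothesis
\citep{ip,dell}, which reads as follows.

\medskip\noindent{\bf Assumption.}
\begin{description}
\item[(rETH)] There is $c_0>0$ such that no randomized algorithm solves 3-SAT
with $\nu$ variables in time $O(2^{c_0\nu})$.
\end{description}

\section{Lower Bounds}\label{sec::lower}

Both examples come from writing a trigonometric polynomial on a plateau of the
smoothed density.

\begin{lem}[Realization]\label{lem::real}
Let $k$ be sufficiently large and put $a=e^{-2k}$. Let
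$V(u)=\sum_\omega c_\omega e^{i\omega^Tu}$ be a trigonometric polynomial on
$\R^k$ with values in $[0,1]$, with $\sum|c_\omega|\le k^2$, and with
$\norm\omega^2\le3k$ for all its frequencies. Then there are a distribution $Q$
on $B=\{\norm u\le8\sqrt k\}$ and a number $\kappa\ge e^{-3k}$ such that
\begin{align*}
f_Q(u)&\le\kappa\,(1+aV(u))&&\text{for all }u,\\
f_Q(u)&\ge\kappa\,(1+aV(u)-a^2)&&\text{for }\norm u\le4\sqrt k.
\end{align*}
\end{lem}

The plateau and the pattern on it both have height $e^{-O(k)}$, so $n=e^{O(k)}$
observations resolve them. Yet $V$ can oscillate about $\sqrt k$ times along each
axis of $[-\pi,\pi]^k$. This gives about $k^{k/2}=n^{\Theta(\log\log n)}$ cells.

Let $\cN(\epsilon)$ be the supremum, over $d$, $P$ and $\lambda$, of the number
of $\epsilon$-prominent clusters of $f_P$ at level $\lambda$.

\begin{thm}[Number of Clusters]\label{thm::count}
There are $c,C>0$ such that, for all sufficiently small $\epsilon$,
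\[
\epsilon^{-c\log\log(1/\epsilon)}\le\cN(\epsilon)\le
\epsilon^{-C\log\log(1/\epsilon)}.
\]
Moreover, for each large $n$ there are a level and a distribution in dimension
at most $\log n$ for which, with probability at least $0.99$, $\hat f$ has at
least $n^{c\log\log n}$ clusters that are $n^{-1/8}$-prominent.
\end{thm}

The picture has at most $n$ circles. In this example it therefore omits almost
all of the clusters, although they stand far above the sampling error. The next
result shows that even a picture with two circles is hard to draw.

\begin{thm}[Hardness]\label{thm::hard}
Assume (rETH). Consider inputs consisting of a level $\lambda\ge n^{-1/8}$ and
$n$ points in dimension $d\le\log n$, with $O(\log n)$ bits per number. There is
$c>0$ such that no randomized algorithm solves either of the following problems
in time $O(n^{c\log\log n})$.
\begin{itemize}
\item[(a)] Two observations $x_-,x_+$ with $\hat f(x_\pm)>\lambda$ are marked.
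It is promised that $\hat f$ has exactly two modes, that $x_-$ and $x_+$ lie in
their respective basins, and that
$|\mh_{\hat f}(x_-,x_+)-\lambda|\ge n^{-1/8}$. Decide whether the two modes lie
in one cluster at level $\lambda$.
\item[(b)] It is promised that $|\max\hat f-\lambda|\ge n^{-1/8}$. Decide
whether the level set $\{\hat f=\lambda\}$ is empty.
\end{itemize}
The same lower bound holds for drawing the picture on the inputs of (a).
\end{thm}

The hard inputs are rounded iid samples. In (a), the two modes are separated by
a valley whose floor encodes a formula, and a crossing above $\lambda$ exists
exactly when the formula is satisfiable.

\begin{remark}
The margin $n^{-1/8}$ is much larger than the half-width of the bootstrap band.
Hence the answer is the same for $p_h$ as for $\hat p_h$, with high probability.
It is also the same at the shifted levels that \citet[Section 5.3]{cgw} use to
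display confidence sets with a fixed $\alpha$.
\end{remark}

\section{A Matching Algorithm}\label{sec::alg}

\begin{thm}[Density Tree]\label{thm::alg}
There is a randomized algorithm that, given $X_1,\dots,X_n\in\mathbb Q^d$ and
$0<\epsilon<1/20$, runs in time $\epsilon^{-C\log\log(1/\epsilon)}b^C$. It
returns a set $S$ of at most $\epsilon^{-C\log\log(1/\epsilon)}$ points, and
numbers $\tilde\mh(x,y)$ for $x,y\in S\cup\{X_1,\dots,X_n\}$. With probability
at least $0.9$,
\begin{itemize}
\item[(i)] $|\tilde\mh(x,y)-\mh_{\hat f}(x,y)|\le\epsilon$ for all these pairs;
\item[(ii)] for every $x\in\R^d$ there is $y\in S$ with
$\mh_{\hat f}(x,y)\ge\hat f(x)-\epsilon$.
\end{itemize}
\end{thm}

By (ii), $S$ meets every $2\epsilon$-prominent cluster at every level, and
$\max_S\hat f\ge\max\hat f-\epsilon$. Taking $\epsilon=1/n$ solves both problems
of Theorem~\ref{thm::hard} in time $n^{O(\log\log n)}$. Since
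$\max\hat f\ge1/n$, taking $\epsilon=\gamma/n$ maximizes $\hat f$ with relative
error $\gamma$.

\subsection{Locating the Critical Points}

By Lemma~\ref{lem::sample}, we may replace the data by
$n_0=\lceil1600/\epsilon^2\rceil$ points drawn from them with replacement. Let
$f$ be the KDE of these points, and put
\[
g=\log f,\qquad R=R_0+\lceil2\log(1/\epsilon)\rceil,
\]
where $R_0$ is a large absolute integer. Then $n_0\le e^R$ and
$e^{3-R}\le\epsilon/4$. Our time budget is $R^{O(R)}b^{O(1)}$.

\begin{lem}[Covering]\label{lem::cover}
Let $\cZ=\{z:\ g(z)\ge-R,\ \norm{\nabla g(z)}\le R^{-5}\}$. In time
$R^{O(R)}b^{O(1)}$ one can draw $R^{O(R)}$ balls of radius $R^{-4}$ that cover
$\cZ$ with probability at least $0.99$.
\end{lem}

The idea is as follows. A critical point is the mean of the data under its own
kernel weights, so an average of $O(R/r^2)$ draws from these weights locates it
within $r/2$. We do not know the weights. But if we know the point within $r$, a
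convex program gives weights at Kullback--Leibler divergence $O(r^2)$ from them.
The change of measure then costs a factor $e^{O(R)}$, whatever the value of $r$,
and $O(\log R)$ halvings suffice.

Next we tilt $g$ slightly. Let $v$ be $e^{-5R}$ times a standard normal vector
in the span of the differences of the $n_0$ points, and put $\psi(x)=g(x)+v^Tx$.
Write $\smin$ for the smallest singular value.

\begin{lem}[Critical Points]\label{lem::crit}
Let $\sigma=R^{-C_1R}$, where $C_1$ is a large absolute integer. In time
$R^{O(R)}b^{O(1)}$ one can compute a set $S$ of $R^{O(R)}$ points such that the
following hold with probability at least $0.97$.
\begin{itemize}
\item[1.] $\norm v\le e^{-4R}$.
\item[2.] If $g(x)\ge-R$ and $\norm{\nabla\psi(x)}\le\sigma$, then
$\smin(\nabla^2\psi(x))\ge\sigma$.
\item[3.] Every critical point $z$ of $\psi$ with $g(z)\ge-R$ is within
$\sigma^8$ of $S$.
\end{itemize}
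\end{lem}

Here the point is that, on each ball that meets $\cZ$, $g$ is strongly concave
in all but $O(R)$ directions. Maximizing over the concave directions leaves a
function of $O(R)$ variables that is very close to a polynomial of degree $R^2$.

\subsection{Linking the Critical Points}

Algorithm~\ref{alg::tree} links the critical points by the iteration
$x\mapsto x+\nabla\psi(x)$. Apart from the tilt, this is the mean shift
iteration \citep{cm}.

\begin{algorithm}[ht]
\caption{Merge heights of a Gaussian KDE}\label{alg::tree}
\begin{enumerate}
\item Draw the $n_0$ points. Compute $v$ and $S$ as in Lemma~\ref{lem::crit},
and add $X_1$ to $S$.
\item For each $y\in S$, find a unit vector $\eta_y$ that maximizes
$\eta^T\nabla^2\psi(y)\eta$ to within $\sigma/4$.
\item From each $X_i$, each $y\in S$ and each $y\pm\sigma^2\eta_y$, run
$\sigma^{-17}$ steps of $x\leftarrow x+\nabla\psi(x)$, with rounding error at
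most $\sigma^8/4$ per step.
\item Form a graph, with loops, on all points visited. Join two points if they
are at most $R$ apart. Weight the edge by a nonnegative estimate, with error at
most $e^{-R}$, of the minimum of $f$ on the segment.
\item Let $\tilde\mh(x,y)$ be the maximum, over paths from $x$ to $y$ in the
graph, of the least weight on the path. Set it to zero if there is no path.
\end{enumerate}
\end{algorithm}

\section{Discussion}\label{sec::discuss}

For the Gaussian kernel, the number of prominent clusters and, under (rETH), the
cost of connecting them have the same worst-case order $n^{\Theta(\log\log n)}$
at inverse polynomial accuracy. In particular, (rETH) rules out any
polynomial-time rule for the joining step that is correct in all dimensions. On
the other hand, the two problems of Theorem~\ref{thm::hard} are not NP-hard
unless (rETH) fails.

The constants in Algorithm~\ref{alg::tree} are far too large for practical use.
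The algorithm decides, up to the tolerance, whether points share a cluster. With
more than two modes it does not decide which basins touch, so for the full
picture we prove only the lower bound. We also leave open the cost of computing
the bootstrap radii of \citet{cgw}. These involve differences of two KDEs,
whereas Lemma~\ref{lem::cover} needs positive weights.

\section{Proofs}\label{sec::proofs}

We use two results from real algebraic geometry.

\begin{thm}[\citealp{milnor}]\label{thm::milnor}
A subset of $\R^k$ defined by a system of weak polynomial inequalities, whose
degrees sum to $\ell$, has at most $(2+\ell)^k$ connected components.
\end{thm}

\begin{thm}[\citealp{renegar}]\label{thm::renegar}
Let $Y$ be a subset of the unit ball of $\R^k$, defined by two polynomial
inequalities of degree at most $\ell$, $\ell\ge2$, with $\beta$-bit rational
coefficients. In time $\ell^{O(k)}\beta^{O(1)}$ one can compute $\ell^{O(k)}$
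points such that each connected component of $Y$ is at distance at most
$2^{-\beta}$ from one of them.
\end{thm}

\begin{proof}[Proof of Lemma~\ref{lem::sample}]
Work in the reproducing kernel Hilbert space of $e^{-\norm{x-y}^2/2}$. There
$\hat f$ is an average of $n$ iid unit vectors with mean $f_P$, so
$\E\norm{\hat f-f_P}^2\le1/n$. The functionals $\phi\mapsto\phi(x)$ and
$\phi\mapsto\partial_1^2\phi(x)$ have norms $1$ and $\sqrt3$. Markov's
inequality gives the result.
\end{proof}

\subsection{The Lower Bounds}

Throughout this subsection, $k$ is sufficiently large.

\begin{proof}[Proof of Lemma~\ref{lem::real}]
Put $\tilde V(u)=\sum c_\omega e^{\norm\omega^2/2}e^{i\omega^Tu}$. This function
is real, and $a|\tilde V|\le k^2e^{-k/2}\le1/2$. If $Z$ is standard normal in
$\R^k$, then $\E\tilde V(u+Z)=V(u)$. Let $Q$ have density proportional to
$1+a\tilde V$ on $B$. Then
\[
f_Q(u)=\kappa\,\E\big[(1+a\tilde V(u+Z))\,1(u+Z\in B)\big],\qquad
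\kappa=\frac{(2\pi)^{k/2}}{\int_B(1+a\tilde V)}.
\]
The volume of $B$ is at most $(128\pi e)^{k/2}$, so
$\kappa\ge\frac12(8\sqrt e)^{-k}\ge e^{-3k}$. Dropping the indicator gives the
upper bound. If $\norm u\le4\sqrt k$, dropping it changes the expectation by at
most $2\P(\norm Z>4\sqrt k)\le2e^{-9k/2}\le a^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm::count}]
\ \step{Part 1: Lower bound.}
Let $q=\lfloor\sqrt k\rfloor$ and apply Lemma~\ref{lem::real} to
$V(u)=k^{-1}\sum_i\cos^2(qu_i/2)$. At the $q^k$ points of
$(2\pi/q)\mathbb Z^k\cap(-\pi,\pi]^k$ we have $f_Q\ge\kappa(1+a-a^2)$. These
points are separated from each other by the hyperplanes
$u_i\in(2\pi/q)(\mathbb Z+\frac12)$, on which $f_Q\le\kappa(1+a-a/k)$. The level
$\lambda=\kappa(1+a-a/(2k))$ lies between the two bounds, at distance at least
$\kappa a/(3k)\ge e^{-6k}$ from each. Hence $\cN(\epsilon)\ge q^k$ for
$k=\lfloor\frac16\log(1/\epsilon)\rfloor$.

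For the assertion about $\hat f$, take $k=\lfloor\frac1{50}\log n\rfloor$. Then
$e^{-6k}-10n^{-1/2}\ge n^{-1/8}$, and Lemma~\ref{lem::sample} applies.

\step{Part 2: Upper bound.}
By Lemma~\ref{lem::sample} there is a KDE $\hat f$ with rational centers and
$\sup|\hat f-f_P|\le\epsilon/4$. Let $S$ satisfy Theorem~\ref{thm::alg}(ii) with
accuracy $\epsilon/4$; the proof of that theorem does not use this one. If
$f_P(x)\ge\lambda+\epsilon$, then $\mh_{f_P}(x,y)\ge\lambda+\epsilon/4$ for some
$y\in S$. So every $\epsilon$-prominent cluster contains a point of $S$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm::hard}]
\ \step{Step 1: Encoding a formula.}
Take a 3-SAT formula with $\nu$ variables and $M\le8\nu^3$ clauses. Let $k$ be
the least integer with $k\lfloor\frac12\log_2k\rfloor\ge\nu$, so that
$k\log k=O(\nu)$. Adding unused variables, split the variables into $k$ blocks
of size $\lfloor\frac12\log_2k\rfloor$. Each block has $q\le\sqrt k$
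assignments, which we label $0,\dots,q-1$. The Fej\'er functions
\[
\phi_j(\theta)=\Big|\frac1q\sum_{l=0}^{q-1}e^{il(\theta-2\pi j/q)}\Big|^2,
\qquad j=0,\dots,q-1,
\]
sum to one by Parseval's identity, and $\phi_j(2\pi j/q)=1$. Each has degree
less than $q$, and its Fourier coefficients have absolute sum one.

For $u\in\R^k$, give block $i$ the assignment $j$ with probability
$\phi_j(u_i)$, independently over $i$. Let $V(u)$ be the expected fraction of
satisfied clauses. A clause involves at most three blocks, so its probability of
being satisfied is a sum of at most $q^3$ products of at most three Fej\'er
functions in distinct coordinates. Hence Lemma~\ref{lem::real} applies; let $Q$,
$B$ and $\kappa$ be as there. The maximum $V^*$ of $V$ is attained in
$[-\pi,\pi]^k$. It equals $1$ if the formula is satisfiable, and is at most
$1-1/M$ otherwise.

\step{Step 2: The distribution.}
Write points of $\R^{1+k}$ as $(t,u)$. Let $J=\lceil10\sqrt k\rceil$ and
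$x_\pm=(\pm J,0)$, and define
\[
P=\frac1W\Big(\sum_{j=-J}^J5^{|j|}\,\delta_j\otimes Q
+e^{40k}(\delta_{x_-}+\delta_{x_+})\Big).
\]
Since $\sum_j5^{|j|}\le e^k$, the normalizing constant satisfies $W\le e^{41k}$.
With $A(t)=\sum_j5^{|j|}e^{-(t-j)^2/2}$,
\begin{equation}\label{eq::fP}
Wf_P(t,u)=A(t)f_Q(u)
+e^{40k}\big(e^{-(t-J)^2/2}+e^{-(t+J)^2/2}\big)e^{-\norm u^2/2}.
\end{equation}
The support lies in the cylinder $[-J,J]\times B$. Its \emph{ends} $E_\pm$ are
the parts with $\pm t\ge J-3$, and its \emph{middle} is the part with
$|t|\le J-3$.

Draw $n=\lceil e^{400k}\rceil$ observations from $P$ and round their coordinates
toward zero to multiples of $n^{-2}$. Rejection sampling does this in time
$n^{O(1)}$, up to a negligible error in total variation. With probability at
least $0.98$, two things happen. First, by Lemma~\ref{lem::sample}, $\hat f$ and
$\partial_t^2\hat f$ are uniformly within $O(e^{-200k})$ of $f_P$ and
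$\partial_t^2f_P$. Second, the numbers of observations drawn from $x_-$, from
$x_+$ and from the rest of $P$ are within a factor two of their means. We work
on this event.

\step{Step 3: There are exactly two modes.}
A critical point of $\hat f$ is a weighted mean of the data, so it lies in the
cylinder. Consider the middle first. We have
\[
A''(t)=\sum_j5^{|j|}\big((t-j)^2-1\big)e^{-(t-j)^2/2}.
\]
Let $0\le t\le J-3$ and $i=\lceil t\rceil$. At most two terms are negative, and
each is at least $-5^i$. The term $j=i+2$ is at least
$5^{i+2}\cdot8e^{-9/2}>2.2\cdot5^i$. By symmetry, $A''\ge0.2$ on $|t|\le J-3$.
The second term of \eqref{eq::fP} is also convex in $t$ there, and
$f_Q\ge e^{-128k}$ on $B$. So $\partial_t^2f_P\ge e^{-170k}$ in the middle. Hence
$\partial_t^2\hat f>0$ there, and the middle contains no mode.

At $x\in E_+$, the atom $x_+$ contributes at least $e^{8k-9/2}$ to $Wf_P(x)$,
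while the rest of the support can contribute at most $2e^k$. By the bounds on
the counts, the observations at $x_+$ carry all but a fraction $e^{-6k}$ of the
kernel weight at $x$. The map $x\mapsto x+\nabla\log\hat f(x)$ is the
kernel-weighted mean of the data, and its derivative is the weighted covariance.
The cylinder has diameter $O(\sqrt k)$, so this map is a contraction of $E_+$
into itself, and $\log\hat f$ is strongly concave on $E_+$. Thus $E_+$ contains
exactly one critical point. It is a mode, and it attracts all of $E_+$. The same
holds for $E_-$.

\step{Step 4: The merge height.}
Every path from $E_-$ to $E_+$ crosses $\{t=0\}$. The maximum of $f_P(0,\cdot)$
is attained at some $u^*\in B$. In the middle, $t\mapsto f_P(t,u^*)$ is even and
convex, so it is least at $t=0$. On the convex sets $E_\pm$ we have
$Wf_P\ge e^{7k}>Wf_P(0,u^*)$. Therefore $\mh_{f_P}(x,x')=f_P(0,u^*)$ for all
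$x\in E_-$ and $x'\in E_+$.

At $t=0$, the second term of \eqref{eq::fP} is at most $2e^{-10k}\le\kappa a^2$.
Put $\kappa'=A(0)\kappa/W\ge e^{-44k}$. Lemma~\ref{lem::real} and Step~2 give
\[
\mh_{\hat f}(x_-,x_+)=\kappa'\big(1+aV^*+O(a^2)\big),\qquad
\hat f(0)=\kappa'\big(1+aV(0)+O(a^2)\big).
\]
The reduction computes, to within $1/n$, the level
\[
\lambda=\hat f(0)\,\frac{1+a-a/(2M)}{1+aV(0)}.
\]
The merge height is above $\lambda$ if the formula is satisfiable, and below it
otherwise. In both cases the difference is at least
$\kappa'a/(3M)\ge e^{-47k}\ge n^{-1/8}$. Also
$n^{-1/8}\le\lambda<\hat f(x_\pm)$. So we have a valid input for (a) whose
answer is the satisfiability of the formula. For (b), sample from $Q$ instead.
The same formulas hold with $\kappa$ for $\kappa'$ and $\max\hat f$ for the
merge height.

The reduction takes time $e^{O(k)}=2^{o(\nu)}$, and
$n^{c\log\log n}=2^{O(c\nu)}$. After a constant number of repetitions to raise
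the success probability, an algorithm with small enough $c$ contradicts (rETH).

\step{Step 5: The picture.}
The picture has two circles, because the modes attract $x_-$ and $x_+$. If the
formula is unsatisfiable, they are not joined. Otherwise a path in
$\{\hat f>\lambda\}$ joins the modes. Gradient trajectories of $\hat f$ are
bounded, and they converge because $\hat f$ is analytic. Every critical point
other than the modes has a positive Hessian eigenvalue, so by the center-stable
manifold theorem these points attract only a null set. Hence the closures of the
parts of the two basins in $\{\hat f\ge\lambda\}$ cover the path. They must
intersect, and the circles are joined.
\end{proof}

\subsection{The Algorithm}

In this subsection $f$, $g$ and $R$ are as in Section~\ref{sec::alg}, and
$Y_1,\dots,Y_{n_0}$ are the centers of $f$. The constant $R_0$ is chosen last.
Let $\mu_x$ be the distribution that gives $Y_j$ weight proportional to
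$e^{-\norm{x-Y_j}^2/2}$, and let $\Sigma(x)$ be its covariance. Its mean is
$x+\nabla g(x)$, and $\nabla^2g=\Sigma-I$. In particular,
\begin{equation}\label{eq::semi}
g(x+\zeta)\ge g(x)+\zeta^T\nabla g(x)-\tfrac12\norm\zeta^2
\qquad(x,\zeta\in\R^d),
\end{equation}
and the same inequality holds for $\psi$.

\begin{lem}\label{lem::analytic}
For every $x$, $\norm{\nabla g(x)}^2+\operatorname{tr}\Sigma(x)\le-2g(x)$. If
$g(x)\ge-2R$, then $g-g(x)$ extends to a holomorphic function bounded by $1$ on
the complex ball of radius $1/(15\sqrt R)$ about $x$. On the ball of half that
radius, its derivatives of order $j\le3$ have operator norm $O(R^{j/2})$.
\end{lem}

\begin{proof}
Let $\xi=Y-x$ with $Y\sim\mu_x$. Direct substitution gives
\[
\E e^{\norm\xi^2/2}=e^{-g(x)},\qquad
g(x+\zeta)-g(x)=\log\E e^{\zeta^T\xi}-\tfrac12\zeta^T\zeta.
\]
By Jensen's inequality, $\E\norm\xi^2\le-2g(x)$, which is the first claim. If
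$g(x)\ge-2R$, Jensen's inequality also gives $\E e^{\norm\xi^2/(4R)}\le e$. For
complex $\zeta$ with $\norm\zeta\le1/(15\sqrt R)$,
\[
|e^{\zeta^T\xi}-1|\le\tfrac1{15}e^{\norm\xi/\sqrt R}
\le\tfrac1{15}e^{1+\norm\xi^2/(4R)}.
\]
Thus $|\E e^{\zeta^T\xi}-1|\le e^2/15<1/2$, which gives the bounded extension.
Cauchy's estimate on complex lines gives the bounds on the derivatives.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem::cover}]
The balls of radius $\sqrt{2R}$ about the $Y_j$ cover $\{g\ge-R\}$. Given a ball
$B(c,r)$ with $R^{-4}<r\le\sqrt{2R}$, we will draw $e^{O(R)}$ balls of radius
$r/2$ that cover $\cZ\cap B(c,r)$. Doing this for $O(\log R)$ generations proves
the lemma.

\step{Step 1: One sampling distribution for the whole ball.}
The function $y\mapsto g(y)+\norm{y-c}^2$ has Hessian $\Sigma+I$, so it is
strongly convex. The ellipsoid method finds, in polynomial time, a point $y$
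that minimizes it to within $r^2$. Let $z\in\cZ\cap B(c,r)$ and put
$s=\norm{y-c}$. Then $g(y)-g(z)\le2r^2-s^2$, $\norm{y-z}\le s+r$, and
$\norm{\nabla g(z)}\le r/16$. From the definition of the weights,
\begin{align*}
\KL(\mu_z\,\|\,\mu_y)
&=g(y)-g(z)+\tfrac12\norm{y-z}^2-(y-z)^T\nabla g(z)\\
&\le2r^2-s^2+\tfrac12(s+r)^2+r(s+r)\ \le\ 6r^2.
\end{align*}

\step{Step 2: Change of measure.}
Let $\bar Y$ be the average of $m=\lceil2^{11}R/r^2\rceil$ independent draws.
If they come from $\mu_z$, then $\bar Y$ has mean $z+\nabla g(z)$ and total
variance at most $2R/m$, by Lemma~\ref{lem::analytic}. By Chebyshev's
inequality, the event $F_z=\{\norm{\bar Y-z}<r/8\}$ then has probability at
least $1/2$. The data processing inequality gives
\[
6mr^2\ge\KL(\mu_z^m\,\|\,\mu_y^m)\ge\tfrac12\log\frac1{\mu_y^m(F_z)}-\log2.
\]
Since $mr^2=O(R)$, we obtain $\mu_y^m(F_z)\ge1/L$ for an integer
$L=\lceil e^{CR}\rceil$.

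\step{Step 3: Covering all points at once.}
Take a maximal $r/4$-separated subset of $\cZ\cap B(c,r)$. Its events $F_z$ are
disjoint, so it has at most $L$ points. Draw $L^2$ independent copies of
$\bar Y$ using $\mu_y$. Except with probability $Le^{-L}$, each of these events
occurs for some copy, and then the balls of radius $r/2$ about the copies cover
$\cZ\cap B(c,r)$. The sum of the failure probabilities over all $R^{O(R)}$ balls
is less than $0.01$.
\end{proof}

\begin{lem}\label{lem::sard}
Let $T$ be a polynomial on $\R^k$ of degree at most $\ell$, $\ell\ge2$, and let
$\xi\sim N(0,s^2I_k)$. The probability that some $u$ with $\norm u\le1$ has both
$\norm{\nabla T(u)+\xi}\le\tau$ and $\smin(\nabla^2T(u))\le\tau$ is at most
$(Ck\ell)^{3k}\tau/s$.
\end{lem}

\begin{proof}
Let $A=\{u:\norm u\le1,\ \smin(\nabla^2T(u))\le\tau\}$ and $F_0=\nabla T(A)$.
Let $m_{ji}$ be the minor of $\nabla^2T$ without row $j$ and column $i$. On $A$
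we have $|\det\nabla^2T|\le\tau\sum_{i,j}|m_{ji}|$. If $\varphi$ is the density
of $\xi$, the area formula gives
\[
\P(-\xi\in F_0)\le\tau\sum_{i,j}\int_A|m_{ji}(u)|\,\varphi(\nabla T(u))\,du.
\]
Now $|m_{ji}|$ is the absolute Jacobian of the map
$u\mapsto(u_i,(\partial_lT(u))_{l\ne j})$. By B\'ezout's theorem, each point has
at most $\ell^k$ nonsingular preimages under this map. Bound the $j$th factor of
$\varphi$ by $1/s$ and apply the area formula again. This shows that each
integral is at most $2\ell^k/s$.

Let $F_j=F_{j-1}+[-\tau,\tau]e_j$, where $e_j$ is the $j$th coordinate vector.
The event of the lemma implies $-\xi\in F_k$. Fix a line parallel to $e_j$. Its
intersection with $F_{j-1}$ is a continuous image of the set of
$(u,\eta,t)\in\R^{3k}$ such that
\[
\norm u\le1,\quad\norm\eta=1,\quad\norm{\nabla^2T(u)\eta}\le\tau,\quad
t\in[-\tau,\tau]^{j-1}\times\{0\},
\]
and $\nabla T(u)+t$ lies on the line. By Theorem~\ref{thm::milnor}, the
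intersection is a union of at most $(Ck\ell)^{3k}$ intervals. Passing to $F_j$
lengthens each by $2\tau$. Hence
$\P(-\xi\in F_j\setminus F_{j-1})\le(Ck\ell)^{3k}\tau/s$. Sum the bounds and
enlarge $C$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem::crit}]
Since $\E\norm v^2\le e^{-9R}$, assertion 1 fails with probability less than
$0.01$. Draw the cover of Lemma~\ref{lem::cover} independently of $v$, and
condition on a successful outcome. Put $\rho=R^{-2}$. Keep only the centers $c$
with $g(c)\ge-2R$ and $\norm{\nabla g(c)}\le\rho/16$. By
Lemma~\ref{lem::analytic}, a center within $R^{-4}$ of $\cZ$ has $g(c)\ge-R-1$
and $\norm{\nabla g(c)}=O(R^{-3})$. So the remaining balls still cover $\cZ$.

\step{Part 1: Reduction to $O(R)$ variables.}
Fix a center $c$. Let $U$ be a subspace of dimension $k\le32R$ such that
$\norm{\Pi^\perp\Sigma(c)}\le1/4$, where $\Pi$ and $\Pi^\perp$ project onto $U$
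and $U^\perp$. Since $\operatorname{tr}\Sigma(c)\le4R$, one choice is the span
of the eigenvectors of $\Sigma(c)$ with eigenvalue above $1/8$. Suppose
$\norm{\Pi^\perp v}\le\rho/16$, and define
\[
\Phi(\zeta)=\Pi^\perp\big(\zeta+\nabla\psi(c+\zeta)\big),\qquad
\zeta\in\mathbb C^d,\ \norm\zeta\le\rho.
\]
Then $\norm{\Phi(0)}\le\rho/8$. By Lemma~\ref{lem::analytic},
\begin{equation}\label{eq::contract}
\norm{\Phi'(\zeta)}=\norm{\Pi^\perp(I+\nabla^2g(c+\zeta))}
\le\tfrac14+O(R^{3/2}\rho)\le\tfrac12.
\end{equation}
Let $u$ and $w$ range over the complexifications of $U$ and $U^\perp$. If
$\norm u\le\rho/2$, then $w\mapsto\Phi(u+w)$ is a contraction of
$\{\norm w\le\rho/2\}$ into itself, because $\frac18+\frac1{2\sqrt2}<\frac12$.
Its fixed point $w(u)$ is the only solution of $\Pi^\perp\nabla\psi(c+u+w)=0$ in
that ball. It is holomorphic, 1-Lipschitz, and real for real $u$. Put
\[
x(u)=c+u+w(u),\qquad G(u)=\psi(x(u))-\psi(c).
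\]
Then $G(u)-v^Tu$ is bounded by $2$ and depends on $v$ only through $\Pi^\perp v$.

For real $u$, we have $\nabla G(u)=\Pi\nabla\psi(x(u))$. Moreover $\nabla^2G(u)$
is the Schur complement of the block $H_{ww}$ in $H=\nabla^2\psi(x(u))$. By
\eqref{eq::contract}, $\norm{H_{ww}+I}\le1/2$ and $\norm{H_{wu}}\le1/2$. So
$H=\Lambda^T\operatorname{diag}(\nabla^2G,H_{ww})\Lambda$, where $\Lambda$ is
block triangular and $\norm\Lambda,\norm{\Lambda^{-1}}\le2$. It follows that
\begin{equation}\label{eq::schur}
\min\{\smin(H),1\}\ \text{ and }\ \min\{\smin(\nabla^2G),1\}
\ \text{ agree within a factor }8.
\end{equation}
When $k=0$, the second quantity is read as $1$.

Let $T$ be the Taylor polynomial of $G$ at $0$, of degree $R^2$. Cauchy's
estimate gives $|G-T|\le2^{1-R^2}$ for complex $\norm u\le\rho/4$. Therefore
\begin{equation}\label{eq::taylor}
\norm{\nabla(G-T)}+\norm{\nabla^2(G-T)}\le e^{-R^2/2}\le\sigma^{11}
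\qquad\text{for }\norm u\le\rho/8.
\end{equation}

\step{Part 2: Nondegeneracy.}
In this part, take $U$ to be the span of eigenvectors described above. It lies
in the span of the differences $Y_i-Y_j$. Hence $\Pi v\sim N(0,e^{-10R}I_k)$,
independently of $\Pi^\perp v$.

Suppose that assertion 1 holds and that $x$ violates assertion 2. Then
$x\in\cZ$, so $x=c+u+w$ with $\norm{u+w}\le R^{-4}$ for some center $c$. Since
$\norm{\Phi(u+w)-w}\le\sigma$, we have $\norm{x-x(u)}\le2\sigma$.
Lemma~\ref{lem::analytic}, \eqref{eq::schur} and \eqref{eq::taylor} now show
that $k\ge1$ and
\[
\norm{\nabla T(u)}\le R^2\sigma,\qquad\smin(\nabla^2T(u))\le R^2\sigma.
\]
Given $\Pi^\perp v$, the polynomial $T(u)-v^Tu$ is fixed. Apply
Lemma~\ref{lem::sard} to it and sum over the centers. The probability of a
violation is at most $R^{O(R)}\sigma$, with an implied constant that does not
involve $C_1$. This is less than $0.01$ for large $C_1$.

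\step{Part 3: The list.}
For each center, apply Theorem~\ref{thm::renegar} with accuracy $\sigma^{10}$ to
\[
Y_c=\{u\in U:\ \norm u\le\rho/8,\ \norm{\nabla T(u)}\le\sigma^{10}\}.
\]
Put $x(u)$ in $S$ for each returned $u$ with $\norm u\le\rho/4$. If $k=0$, put
$x(0)$ in $S$. This gives $R^{O(R)}$ points.

Assume assertions 1 and 2, and let $z$ be a critical point of $\psi$ with
$g(z)\ge-R$. Then $z\in\cZ$. So for some center, $z=x(u^*)$ with
$\norm{u^*}\le R^{-4}$ and $\nabla G(u^*)=0$. By \eqref{eq::taylor},
$u^*\in Y_c$. By \eqref{eq::schur}, $\smin(\nabla^2G(u^*))\ge\sigma/8$. The
third derivatives of $G$ near $u^*$ are $O(\rho^{-3})$, so
$\norm{\nabla G}\ge4\sigma^{10}$ on the sphere $\norm{u-u^*}=64\sigma^9$. This
sphere misses $Y_c$, and thus encloses the component of $u^*$. Hence $S$ has a
point within $130\sigma^9\le\sigma^8/2$ of $z$.

These computations need only finite precision. An approximate eigendecomposition
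gives an admissible $U$, since every eigenvalue of $\Sigma(c)$ after the first
$32R$ is at most $1/8$. Values of $x(u)$ and $G(u)$ with $R^{O(1)}$ correct bits
need $R^{O(1)}$ iterations of $\Phi$ and polynomially many digits of $v$. By
Cauchy's estimate, finite differences on a grid of $(R^2+1)^k$ points with mesh
$2^{-R^{O(1)}}$ then give the coefficients of $T$ within $2^{-R^3}$. This
rounding preserves \eqref{eq::taylor}. The total time is $R^{O(R)}b^{O(1)}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm::alg}]
The graph has at most $R^{O(R)}b$ vertices. Since $f$ is 1-Lipschitz, each
weight needs $e^{O(R)}$ evaluations of $f$. A maximum spanning forest then gives
$\tilde\mh$. So the running time is $R^{O(R)}b^{O(1)}$, as claimed.

With probability at least $0.96$, the assertions of Lemma~\ref{lem::crit} hold
and $\sup|f-\hat f|\le\epsilon/4$. On this event, it suffices to prove (i) and
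(ii) for $f$ with error $e^{3-R}$. Every path in the graph is a polygon in
$\R^d$, so $0\le\tilde\mh\le\mh_f+e^{-R}$. It remains to prove the lower bounds,
and only for heights above $e^{3-R}$.

Let $\Omega$ be a component of $\{g\ge-R\}$. It is connected and is covered by
$n_0$ balls of radius $\sqrt{2R}$, so its diameter is at most $2e^R\sqrt{2R}$.
After adding a constant to $\psi$, we have $|\psi-g|\le e^{-2R}$ on $\Omega$.
Since $g=-R$ on $\partial\Omega$, a path that starts in $\Omega$ and keeps
$\psi\ge-R+1$ stays in $\Omega$. The critical points of $\psi$ in $\Omega$ are
nondegenerate, and hence finite in number. For each such point $z$, fix
$y(z)\in S$ within $\sigma^8$ of it.

\step{Step 1: Ascent reaches a critical point.}
Start the iteration at $x\in\Omega$ with $\psi(x)\ge-R+2$. At an iterate $x'$
with $\norm{\nabla\psi(x')}>\sigma^8$, let $\Delta$ be the rounded step. By
\eqref{eq::semi}, for $0\le\theta\le1$,
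\[
\psi(x'+\theta\Delta)-\psi(x')
\ge\frac\theta2\Big(\norm{\nabla\psi(x')}^2-\norm{\Delta-\nabla\psi(x')}^2\Big)
\ge\frac{\theta\sigma^{16}}4.
\]
So within $4R\sigma^{-16}\le\sigma^{-17}$ steps we reach a first iterate $x^*$
with $\norm{\nabla\psi(x^*)}\le\sigma^8$. Along the way $\psi\ge\psi(x)$, and
the steps have length at most $R$ by Lemma~\ref{lem::analytic}.

By assertion 2 and the bound on third derivatives, the map
$y\mapsto y-\nabla^2\psi(x^*)^{-1}\nabla\psi(y)$ is a contraction of
$B(x^*,2\sigma^7)$ into itself. Its fixed point is a critical point, which we
call $z(x)$. The polygon from $x$ to $x^*$ can be continued by one segment to
$z(x)$, or to $y(z(x))$, while keeping
\begin{equation}\label{eq::ascent}
\psi\ge\psi(x)-\sigma^6.
\end{equation}
This applies to every $x$ with $f(x)>e^{3-R}$, and proves (ii).

\step{Step 2: Leaving a critical point that is not a mode.}
Let $z\in\Omega$ be such a point, with $\psi(z)\ge-R+2$, and put
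$\eta=\eta_{y(z)}$. The top eigenvalue of $\nabla^2\psi(z)$ is at least
$\sigma$, so $\eta^T\nabla^2\psi(z)\eta\ge\sigma/2$. Taylor's theorem gives
\[
\psi(z+s\eta)\ge\psi(z)+\sigma s^2/5\qquad\text{for }|s|\le\sigma^2.
\]
The starting points $x^\pm=y(z)\pm\sigma^2\eta$ are within $\sigma^8$ of
$z\pm\sigma^2\eta$, and $\psi\ge\psi(z)+\sigma^5/6$ on these two short segments.
By \eqref{eq::ascent}, $z(x^\pm)$ lies in the component of $\{\psi>\psi(z)\}$
that contains $\{z\pm s\eta:0<s\le\sigma^2\}$. We say that $z$ is \emph{linked}
to $z(x^+)$ and to $z(x^-)$. For each link, the graph has a path from $y(z)$ to
$y(z(x^\pm))$ on which $\psi\ge\psi(z)-\sigma$.

By the Morse lemma, $\{\psi>\psi(z)\}$ has one or two local components at $z$.
If there are two, the directions $\eta$ and $-\eta$ enter different ones. Hence
$z$ is linked to a critical point in every component of $\{\psi>\psi(z)\}$ whose
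closure contains $z$.

\step{Step 3: The links suffice.}
Let $\cC$ be a component of $\Omega\cap\{\psi\ge t\}$, with $t\ge-R+2$. Chains
of links within $\cC$ divide its critical points into classes. We claim that
there is only one class.

Suppose not. By compactness there is a largest $t'\ge t$ such that some
component $\cC'$ of $\cC\cap\{\psi\ge t'\}$ meets two classes. Each component of
the open set $\cC\cap\{\psi>t'\}$ contains a mode, so there are finitely many.
By the choice of $t'$, each of them meets only one class. The set $\cC'$ is not
a single point, so it contains no mode of height $t'$. It is therefore covered
by the closures of these components.

A regular point of height $t'$ lies in only one of the closures. A critical
point of height $t'$ is, by Step~2, in the class of every component whose
closure contains it. So closures that intersect carry the same class. Since
$\cC'$ is connected, it meets only one class, which is a contradiction.

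\step{Step 4: Conclusion.}
Let $x,x'\in S\cup\{X_1,\dots,X_n\}$ have $\mh_f(x,x')>e^{3-R}$. They lie in a
common $\Omega$. Put $t=\log\mh_f(x,x')-2e^{-2R}$. By \eqref{eq::ascent}, $z(x)$
and $z(x')$ lie in one component of $\Omega\cap\{\psi\ge t\}$. By Steps 1--3,
the graph has a path from $x$ to $x'$ on which $\psi\ge t-\sigma$. On this path
$g\ge\log\mh_f(x,x')-4e^{-2R}$. Thus $\tilde\mh(x,x')\ge\mh_f(x,x')-2e^{-R}$,
which proves (i).
\end{proof}

\end{document}
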